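# On the price of learning the best prediction for Gaussian processes

Claude

*Autonomous unpublished manuscript*

How much longer must a Gaussian process be observed when its covariances are unknown? We show that, for logarithmic losses, the worst case answer is a factor 3/2. For every stationary, ergodic Gaussian process, one data driven rule attains from $n$ observations essentially the average accuracy that the best prediction attains from $2n/3$, almost surely. No rule can guarantee a larger fraction. We also find the sharp condition under which the conditional mean can be learned with an error that is small compared with the conditional standard deviation.

## 1 The problem

Consider a stationary, ergodic Gaussian process $\{Y_n\}_{-\infty}^{\infty}$ with zero mean, positive variance and unknown covariances $r(t)$. Given $Y_1^{n-1}$, the variable $Y_n$ has a normal density $p_n$ with mean $\hat Y_n=\mathbf E\{Y_n\mid Y_1^{n-1}\}$ and variance $\sigma_{n-1}^2>0$. From $Y_1^{n-1}$, a *predictor* $g$ computes a number $g_n$, and a *forecaster* $q$ computes a probability density $q_n$. We ask whether some predictor satisfies

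$$\frac1n\sum_{t=1}^n\min\left\{1,\frac{|g_t-\hat Y_t|}{\sigma_{t-1}}\right\}\to0\quad\text{a.s.}\tag{1}$$

for all such processes and, if not, how much accuracy must be given up.

Györfi and Sancetta [7] raised the question of learning the best prediction without conditions on the process, in the form $g_n-\hat Y_n\to0$ a.s. Schäfer [16] had proved this convergence under additional assumptions. Its Cesàro version,

$$\frac1n\sum_{t=1}^n(g_t-\hat Y_t)^2\to0\quad\text{a.s.},\tag{2}$$

is universally attainable (Györfi and Lugosi [6], Biau et al. [2]). Our results are also of Cesàro type, and the pointwise question is not treated here.

If $\lim\sigma_n>0$, then (2) implies (1). For a deterministic process, where $\sigma_n\to0$, (2) says only that both prediction errors vanish on average, and it does not compare them. Rosenblatt [14] showed that $\sigma_n$ decreases exponentially for band-limited processes, and like a power for certain densities with a deep zero. Further rates are given by Borichev, Kononova and Sodin [3] and surveyed by Babayan and Ginovyan [1]. In all these works the spectrum is known. Universal coding leaves the same gap. Rissanen [12] determined the cost of learning a parametric model. The universal densities of Ryabko [15] and Dębowski [4] attain the entropy rate, but for a deterministic process this rate is $-\infty$.

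We therefore use the logarithmic losses

$$\Lambda_n(g)=\sum_{t=1}^n\ln|Y_t-g_t|,\qquad-\ln q(Y_1^n)=-\sum_{t=1}^n\ln q_t(Y_t).$$

Put $\Lambda_n^*=\sum_{k=0}^{n-1}\ln\sigma_k$, interpolated linearly between integers. The entropy per observation is $h(n)=\frac12\ln(2\pi e)+\Lambda_n^*/n$. By the strong law of large numbers,

$$\Lambda_n(\hat Y)=\Lambda_n^*+O(n),\qquad-\ln p(Y_1^n)=nh(n)+o(n)\quad\text{a.s.}\tag{3}$$

The price of learning turns out to be

$$D_n=h(2n/3)-h(n)\ge0.$$

We prove the following.

- One forecaster loses at most $(1+\varepsilon)D_n+C\ln(1/\varepsilon)$ per observation, for every process and every small $\varepsilon$ (Theorem 3). An explicit predictor has a similar guarantee (Theorem 1). It attains the optimal exponential rate for regular band-limited spectra (Corollary 1).
- For each rate $\ln\sigma_k\sim-\gamma k^a$, every predictor and every forecaster loses at least $(1-o(1))D_n$ per observation on some process with this rate (Theorem 2). Thus $2/3$ cannot be increased.
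- One predictor satisfies (1) whenever $\sigma_{2n}/\sigma_n\to1$ (Corollary 2). No predictor does so for all processes with $\sigma_n\le(1+b)\sigma_{2n}$, however small $b>0$ is (Theorem 4).

The fraction has a simple origin. A sum of $d$ sinusoids has $2d$ free parameters if the frequencies are known, and $3d$ otherwise. The positive results say that, to leading order, no Gaussian process is harder than this.

Section 2 introduces the elementary predictors. Section 3 uses them with deterministic orders and proves that $2/3$ is optimal. Section 4 constructs the forecaster by aggregation and settles (1). The letters $C,c$ denote positive absolute constants whose values may change. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the process and on the sample path.

## 2 Prediction with symmetric filters

Write $r(t)=\int z^t\,d\mu$, where $\mu$ is a measure on the unit circle, invariant under conjugation. Ergodicity is equivalent to the absence of atoms in $\mu$ (Maruyama [11]).

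We use the following classical facts (cf. Simon [17], Chapter 1). The number $\sigma_k^2$ is the minimum of $\int|W|^2d\mu$ over polynomials of degree at most $k$ with $W(0)=1$. The minimizer $\Psi_k$ is real and has no zero in the closed unit disc. It satisfies

$$\Psi_j(z)=\Psi_{j-1}(z)-\alpha(j)z^j\Psi_{j-1}(1/z),\qquad\sigma_j^2=\sigma_{j-1}^2(1-\alpha^2(j)),\tag{4}$$

where $\alpha(j)$ is the partial autocorrelation. Every sequence $\alpha(j)\in(-1,1)$ belongs to a stationary Gaussian process, and $r(0),\alpha(1),\dots,\alpha(k)$ determine $r(1),\dots,r(k)$. With $\lambda_j=-\ln(1-\alpha^2(j))$ we have

$$\Lambda_x^*=x\ln\sigma_0-\frac12\sum_{j\ge1}(x-j)_+\lambda_j,\qquad2nD_n=\sum_{j<n}\min\{j/2,\,n-j\}\lambda_j.\tag{5}$$

Put $u=z+1/z$, and let $s_d$ be the minimum of $\int P(u)^2d\mu$ over real monic polynomials $P$ of degree $d$. For $d\ge1$, the function $z^{-d}\Psi_{2d-1}(z)+z^d\Psi_{2d-1}(1/z)$ is such a polynomial in $u$. This symmetrization also underlies the split Levinson algorithm of Delsarte and Genin [5]. It gives

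$$s_d\le4\sigma_{2d-1}^2,\qquad\text{where }\sigma_{-1}:=\sigma_0.\tag{6}$$

Define $Y_t^{[0]}=Y_t$ and $Y_t^{[j]}=Y_{t+j}+Y_{t-j}$ for $j\ge1$. Then $s_d$ is the residual variance of $Y_t^{[d]}$ given $Y_t^{[0]},\dots,Y_t^{[d-1]}$. Let

$$H_d(m)=\det\left(Y_{m+i}^{[j]}\right)_{0\le i,j<d},\qquad H_0(m)=1.$$

The determinant $H_{d+1}(t-2d)$ depends on $Y_{t-3d}^t$, and $Y_t$ appears only in its last entry. Hence, for $t>3d$, the equation

$$Y_t-g_t^{(d)}=\frac{H_{d+1}(t-2d)}{H_d(t-2d)}\tag{7}$$

defines a function $g_t^{(d)}$ of $Y_1^{t-1}$, the *elementary predictor of order* $d$. It extrapolates by the symmetric form of Prony's method (cf. Hildebrand [8]). By Lemma 2 below, the denominator is a.s. nonzero.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent, each either standard normal or uniform on the unit circle. Let the polynomial $P$ be affine in each variable, and let $M>0$ be the largest modulus of its coefficients. Then $\mathbf E\{|P(\xi)|^{-1/2}\}\le C^mM^{-1/2}$.*

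*Proof.* For both distributions, $\mathbf E\{|\xi_1+w|^{-1/2}\}\le C\max\{1,|w|\}^{-1/2}$ for all complex $w$. Write $P=\xi_1P_1+P_2$, where $P_1,P_2$ do not depend on $\xi_1$. Integration over $\xi_1$ gives $\mathbf E\{|P|^{-1/2}\}\le C\min_i\mathbf E\{|P_i|^{-1/2}\}$, and induction finishes the proof. □

In particular, for any predictor, $\prod_{t\le n}C^{-1}(\sigma_{t-1}/|Y_t-g_t|)^{1/2}$ is a nonnegative supermartingale. Therefore

$$\Lambda_n(g)\ge\Lambda_n^*-O(n)\quad\text{a.s.}\tag{8}$$

Let $\Delta(z)=\prod_{i<j}|z_i-z_j|$ denote the modulus of a Vandermonde determinant, and put

$$Z_d=\frac1{d!}\int\Delta(u_1,\dots,u_d)^2\,\Delta(z_1,\dots,z_d)^2\,d\mu(z_1)\cdots d\mu(z_d)>0.$$

**Lemma 2.** *We have $\mathbf E\{H_d(m)^2\}=Z_d$ and, for $x>0$,*

$$\mathbf P\{|\ln H_d(m)^2-\ln Z_d|>Cd+x\}\le2e^{-x/4}.$$

*Proof.* Both $Z_d$ and the law of $H_d(m)$ depend only on $r(0),\dots,r(3d-3)$. By Carathéodory's theorem on convex hulls, we may therefore assume that

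$$Y_t=\sum_{l=1}^{3d}b_l(\xi_l\cos tx_l+\eta_l\sin tx_l),$$

with independent standard normal $\xi_l,\eta_l$. Passing to $Y_t^{[j]}$ multiplies the $l$-th term by a monic polynomial of degree $j$ in $u_l=2\cos x_l$. The Cauchy–Binet formula gives

$$H_d(m)=\sum_{|I|=d}\pm\,\Delta(u_I)\prod_{l\in I}b_l\;\det(\xi_l\cos tx_l+\eta_l\sin tx_l)_{m\le t<m+d,\ l\in I}.$$

These terms are orthogonal. The entries of the last determinant equal $(\zeta_lz_l^t+\bar\zeta_lz_l^{-t})/\sqrt2$, where $z_l=e^{\mathrm ix_l}$, $\mathbf E|\zeta_l|^2=1$ and $\mathbf E\zeta_l^2=0$. Its second moment is therefore the average of $\Delta((z_l^{\pm1})_{l\in I})^2$ over the $2^d$ choices of signs. This proves the formula for $Z_d$, and Markov's inequality gives the upper tail.

The expansion also shows that $H_d(m)$ is affine in each of $6d$ independent standard normal variables. The squares of its coefficients sum to $Z_d$, so the largest square is at least $2^{-6d}Z_d$. Lemma 1 gives $\mathbf E\{|H_d(m)|^{-1/2}\}\le C^dZ_d^{-1/4}$, and Markov's inequality gives the lower tail. □

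## 3 Deterministic orders

The errors (7) telescope when time advances by two and the order by one. Since the order must stay below $t/3$, we let three such sequences take turns.

Put $\delta_0=0$ and $\delta_i=\lceil e^{\sqrt i}\rceil$ for $i\ge1$. Keep three counters, initially zero. Round $i$ begins with $6(\delta_i-\delta_{i-1})$ idle times, at which we predict zero. Three blocks of length $2\delta_i$ follow, one for each pair of counters. Within a block the two counters are used alternately. To use a counter with value $d$ means to predict by $g_t^{(d)}$ and then to increase that counter by one.

Let $M_i=2(\delta_1+\dots+\delta_i)$. In round $i$ the orders are below $M_i$ and the non-idle times exceed $3M_i$. Thus the rule defines a predictor, denoted by $\tilde g$. Let $d_1(n),d_2(n),d_3(n)$ be the values of the counters after time $n$, and put $m_n=2\min_ld_l(n)-2$.

**Theorem 1.** *We have $d_l(n)\sim n/3$ and $m_n\sim2n/3$. For every stationary, ergodic Gaussian process, almost surely,*

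$$\Lambda_n(\tilde g)=\frac12\sum_{l=1}^3\ln Z_{d_l(n)}+O(n\ln n)\le\frac32\Lambda^*_{m_n}+O(n\ln n).$$

*Proof.* Let $n$ belong to round $i$. Then $M_{i-1}\le d_l(n)\le M_i$ and $n=3M_i+O(\delta_i)$. Since $M_i\sim4\sqrt i\,e^{\sqrt i}$, the first assertion follows.

By Lemma 2 and the Borel–Cantelli lemma, a.s. for all large $t$, every determinant formed from $Y_1^t$ satisfies $|\ln H_d(m)^2-\ln Z_d|\le Ct$. While a counter moves from $d$ to $d'$ within one block, the argument $t-2d$ in (7) stays constant. The logarithmic errors of this run therefore sum to

$$\tfrac12\ln Z_{d'}-\tfrac12\ln Z_d+O(M_j),$$

where $j$ is the number of the round. Each round has six runs, and $\sum_{j\le i}M_j=O(n\ln n)$. The idle times contribute $O(n\ln n)$, because $\ln|Y_t|=O(\ln t)$ a.s. Summation proves the equality.

By Hadamard's inequality, $\Delta(z_1,\dots,z_d)^2\le d^d$. Heine's formula states that $\frac1{d!}\int\Delta(u)^2d\mu^{\otimes d}=\prod_{j<d}s_j$. Hence (6) and the monotonicity of $\sigma_k$ yield

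$$\ln Z_d\le d\ln(4d)+2\sum_{j=0}^{d-1}\ln\sigma_{2j-1}\le\Lambda^*_{2d-2}+O(d\ln d).$$

Finally, $\Lambda^*_{2d_l(n)-2}\le\Lambda^*_{m_n}+O(n)$. □

The remainder in Theorem 1 is negligible when $\sigma_n$ decreases faster than any power. The equality shows that for many such processes the exponent is not reduced at all. Let $E$ be the support of $\mu$ and $\operatorname{cap}E$ its logarithmic capacity. The measure is called *regular* if $\sigma_k^{1/k}\to\operatorname{cap}E$. This holds, for example, if $E$ is a finite union of arcs on which the spectral density is a.e. positive (Stahl and Totik [18], Chapter 4).

**Corollary 1.** *If $\mu$ is regular and $0<\operatorname{cap}E<1$, then $\Lambda_n(\tilde g)/\Lambda_n^*\to1$ a.s.*

*Proof.* Let $E'$ be the image of $E$ under $z\mapsto u$. Since $|u-u'|=|z-z'||z-\bar z'|$, a probability measure on $E'$ has twice the logarithmic energy of its symmetric lift to $E$. Thus $\operatorname{cap}E'\le(\operatorname{cap}E)^2$. Capacity equals transfinite diameter, so $\limsup d^{-2}\ln Z_d\le3\ln\operatorname{cap}E$. Theorem 1 now gives

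$$\Lambda_n(\tilde g)\le\tfrac12n^2\ln\operatorname{cap}E+o(n^2)=\Lambda_n^*+o(n^2).$$

The opposite bound is (8). □

Without regularity, the loss cannot be avoided.

**Theorem 2.** *Let $a,\gamma>0$. For any predictor $g$ and any forecaster $q$, there is a stationary, ergodic Gaussian process with $\ln\sigma_k\sim-\gamma k^a$ such that, almost surely,*

$$\liminf_{n\to\infty}\frac{\Lambda_n(g)-\Lambda_n^*}{nD_n}\ge1,\qquad\liminf_{n\to\infty}\frac1{nD_n}\ln\frac{p(Y_1^n)}{q(Y_1^n)}\ge1.$$

*Proof.* We take sinusoids with random frequencies and broaden them slightly to obtain ergodicity. Put

$$b_i=e^{-\gamma(2i)^a},\qquad B_n=\left(\frac23\right)^a\frac{\gamma n^{a+1}}{a+1}.$$

*The frequencies.* For $2^v\le i<2^{v+1}$, obtain $l$ by reversing the $v$ binary digits of $i-2^v$. Let $x_i$ be uniform on $[\pi2^{-v}l,\pi2^{-v}(l+1)]$, independently for $i\ge1$. Its density is at most $i$.

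An initial segment of $\{1,\dots,n\}$ splits into $O(\ln n)$ groups, each having exactly one point in every dyadic subinterval of $[0,\pi]$ of some generation. On such a group, the sum of a function differs from its mean value times the size of the group by at most its total variation. Apply this to

$$F_x(y)=\ln\max\{|2\cos x-2\cos y|,\,n^{-20}\}.$$

Its variation is $O(\ln n)$. Its mean is $O(n^{-10})$, because the untruncated logarithm has mean zero and $\{y:|\cos x-\cos y|<s\}$ has length $O(\sqrt s)$. Thus, for every interval of indices $I\subset[1,n]$ and every $x$,

$$\Big|\sum_{i\in I}F_x(x_i)\Big|\le C\ln^2n.\tag{9}$$

*The process.* Put $N_j=2^{2^j}$. Given the frequencies, consider the Gaussian process with covariances

$$r^{(j)}(t)=\sum_{i\ge1}b_i^2\cos(tx_i)\prod_{i\le l\le j}\cos(w_lt),\qquad0\le j\le\infty.$$

Let $\mathbf P_j$ be its law averaged over the frequencies. Choose the positive numbers $w_j$ successively so that $w_j<w_{j-1}/2$, $w_j\le b_{N_j}$, and the laws of $Y_1^{N_j}$ under $\mathbf P_{j-1}$ and $\mathbf P_j$ are within $2^{-j}$ in total variation. This is possible by dominated convergence, since the covariance matrices are a.s. nonsingular and continuous in $w_j$. Then $\mathbf P_j$ and $\mathbf P_\infty$ are within $2^{-j}$ on $Y_1^{N_{j+1}}$.

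For $j=\infty$, the $i$-th spectral line is convolved with the law of $\sum_{l\ge i}\pm w_l$, which has no atoms. Hence the process is ergodic for every choice of the frequencies.

To bound its prediction error, let $N_j<k\le N_{j+1}$ and $d=\lfloor k/2\rfloor-2^{j+1}$. The first $j$ terms of $r^{(j)}$ have at most $2^{j+2}=O(\ln k)$ spectral atoms. Let $W$, with $W(0)=1$, be the polynomial whose zeros are the atoms of the first $d$ terms. Its degree is at most $k$, and (9) bounds it by $e^{C\ln^2k}$ on the circle. In the limit process these atoms move by at most $2w_{j+1}\le2b_k$. By Bernstein's inequality,

$$\sigma_k^2\le e^{O(\ln^2k)}\Big(b_k^2+\sum_{i>d}b_i^2\Big)=e^{-(2+o(1))\gamma k^a}.\tag{10}$$

*A volume estimate.* We claim that, for $N_j<n\le N_{j+1}$ and uniformly in measurable $A\subset\mathbb R^n$,

$$\mathbf P_j\{Y_1^n\in A\}\le O(n^{-2})+e^{(1+o(1))B_n}\operatorname{vol}(A\cap[-n,n]^n).\tag{11}$$

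Put $d=\lceil n/3\rceil$ and $I=\{j+1,\dots,j+d\}$. Under $\mathbf P_j$, the vector $Y_1^{3d}$ is the sum of

$$X_t=\sum_{i\in I}b_i\operatorname{Re}(\zeta_iz_i^t),\qquad z_i=e^{\mathrm ix_i},\quad1\le t\le3d,$$

and an independent vector. Here the real and imaginary parts of the $\zeta_i$ are independent standard normal variables.

We compute the Jacobian $J$ of $(\zeta_i,x_i)_{i\in I}\mapsto X$. Let $Q(z)=\prod_{i\in I}(z-z_i)(z-\bar z_i)=\sum_lQ_lz^l$. For $s=1,\dots,d$, replace row $2d+s$ of the derivative by the combination of the original rows $s+l$ with coefficients $Q_l$. This preserves the determinant. In the new rows the columns of $\zeta_i$ vanish, and the column of $x_i$ has the entries $-b_i\operatorname{Im}(\zeta_iz_i^{s+1}Q'(z_i))$. The remaining block is a Vandermonde determinant of modulus $2^{-d}\prod_ib_i^2|Q'(z_i)|$. Since $|Q'(z_i)|=2\sin x_i\prod_{l\ne i}|u_i-u_l|$, we get

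$$|J|=\Delta(u_I)^4\,\big|\det(\omega_iz_i^s-z_i^{-s})_{s,i}\big|\prod_{i\in I}b_i^3|\zeta_i|\sin^2x_i.$$

Here $\omega_i$ is the square of the phase of $\zeta_iz_iQ'(z_i)$. Given the frequencies, the $\omega_i$ are independent and uniform on the circle.

The last determinant is affine in each $\omega_i$. Its coefficients have the moduli $\Delta((z_i^{\pm1})_{i\in I})$, whose geometric mean is $\Delta(u_I)^{1/2}$. By Lemma 1, its modulus excee$e^{-Cn}\Delta(u_I)^{1/2}$ with probability at least $1-e^{-n}$. Outside an event of probability $O(n^{-2})$, all of $|\zeta_i|$, $\sin x_i$ and $|u_i-u_l|$, $i\ne l$, exceed $n^{-20}$. In that case (9) gives $\Delta(u_I)\ge e^{-Cn\ln^2n}$. So, with probability $1-O(n^{-2})$,

$$|J|\ge e^{-Cn\ln^2n}\prod_{i\in I}b_i^3=e^{-(1+o(1))B_n}.\tag{12}$$

The parameters have density at most $n^d$. By Bézout's theorem, in the variables $\operatorname{Re}\zeta_i,\operatorname{Im}\zeta_i,\cos x_i,\sin x_i$, each point has at most $2^d(3d+1)^{3d}$ preimages with $J\ne0$. The area formula shows that the law of $X$, restricted to the event (12), has density at most $e^{(1+o(1))B_n}$. Adding an independent vector preserves this bound. Since $\mathbf P_j\{\max_{t\le3d}|Y_t|>n\}=O(n^{-2})$ and $3d-n\le2$, (11) follows.

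*Conclusion.* Fix $\varepsilon>0$. The set where $\ln q(y_1^n)\ge(1+\varepsilon)B_n$ has volume at most $e^{-(1+\varepsilon)B_n}$. With $s=(1+\varepsilon)/(1+2\varepsilon)$, successive integration gives

$$\int_{[-n,n]^n}\prod_t|y_t-g_t|^{-s}\,dy\le\left(\frac{2n}{1-s}\right)^n.$$

Hence the part of the cube where $\Lambda_n(g)\le-(1+2\varepsilon)B_n$ has volume at most $e^{-(1+\varepsilon-o(1))B_n}$.

Sum (11) for these sets over $N_j<n\le N_{j+1}$, and pass to $\mathbf P_\infty$ at the cost $2^{-j}$. The Borel–Cantelli lemma gives, $\mathbf P_\infty$-a.s.,

$$\Lambda_n(g)\ge-(1+o(1))B_n,\qquad-\ln q(Y_1^n)\ge-(1+o(1))B_n.\tag{13}$$

By Fubini's theorem, we can fix the frequencies so that (13) holds a.s. for $g$, $q$ and also $\tilde g$. For $\tilde g$, Theorem 1 turns (13) into $\Lambda_n^*\ge-(1+o(1))\gamma n^{a+1}/(a+1)$. Together with (10), this gives $\Lambda_n^*\sim-\gamma n^{a+1}/(a+1)$. By monotonicity, $\ln\sigma_k\sim-\gamma k^a$. Therefore $nD_n\sim-B_n-\Lambda_n^*$, and the theorem follows from (3) and (13). □

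*Remark 1.* For $a=1$, Theorems 1 and 2 say that the largest fraction of the optimal exponent that can be guaranteed on average, without knowing the spectrum, is exactly $2/3$.

## 4 Aggregation of elementary forecasts

We now remove the remainder $\ln n$ per observation, so that the bound is informative at every rate. The ingredients are determinant identities of recursive least squares (Lai and Wei [9]), their ladder form (Lee, Morf and Friedlander [10]), and Student type forecasts (Rissanen, Roos and Myllymäki [13]). The new step is to raise the order along a random path. The cost of extrapolating at a high order is then cancelled by the smallness of the residuals at lower orders.

Fix a horizon $n$ and $\kappa\in\{1,2\}$, and put $K=\kappa+1$. Define a sequence $X_j$ and an array $A(N,d)$, $N\ge1$, $d\ge0$, as follows.

- For $\kappa=1$, let $X_j=Y_j$, $A(N,d)=Y_{N+d}$ and $\bar s_d=\sigma_d^2$.
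- For $\kappa=2$, let $t_{2i}=\lceil n/2\rceil+i$ and $t_{2i+1}=\lceil n/2\rceil-i$. Put $X_j=Y_{t_j}$, $A(N,d)=Y_{t_N}^{[d]}$ and $\bar s_d=4\sigma_{2d-1}^2$.

In both cases $X_1^n$ is a rearrangement of $Y_1^n$, and $A(N,d)-X_j$ is a function of $X_1^{j-1}$ for $j=N+\kappa d$.

For an integer $L\ge1$, put $\rho=e^{-L/2}$ and

$$R(d,N)=\min_{c\in\mathbb R^d}\Big\{\sum_{i=1}^N\Big(A(i,d)-\sum_{l<d}c_lA(i,l)\Big)^2+\rho(1+\|c\|^2)\Big\}.$$

Let $x(d,N)=\ln R(d,N)-\ln R(d,N-1)\ge0$. Let $e$ be the error made in predicting $A(N,d)$ with the minimizer for $R(d,N-1)$. The product $\prod_{l<d}R(l,N)$ is the determinant of the Gram matrix of the first $d$ columns plus $\rho I$. The rank one update formula therefore reads

$$R(d,N)=R(d,N-1)+e^2/\phi,\qquad\ln\phi=\sum_{l<d}x(l,N).$$

For $j=N+\kappa d$, the quantities $X_j-e$, $\phi$ and $s^2:=\phi R(d,N-1)$ are functions of $X_1^{j-1}$. So we obtain two conditional densities for $X_j$. The *Student forecast* is $c_\nu s^{-1}(1+e^2/s^2)^{-(\nu+1)/2}$, where $\nu>0$ and the normalizing constant satisfies $c_\nu\ge\frac15\min\{\nu,\sqrt\nu\}$. The *normal forecast* makes $e$ centered normal with variance $v\phi$. Their values of $-2\ln(\text{density})$ are, respectively,

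$$\ln\phi+\ln R(d,N)-2\ln c_\nu+\nu x(d,N),\tag{14}$$

$$\ln\phi+\ln(2\pi v)+\{R(d,N)-R(d,N-1)\}/v.\tag{15}$$

Choose $\varepsilon\in\{1/2,1/3,\dots\}$, an integer $k\ge1$ with $(K+2\varepsilon)k+1\le n$, and $v=\exp(i/n)$ with $i\in\mathbb Z$. Let $\theta$ and $U$ be independent and uniform on $[\varepsilon,2\varepsilon]$ and $[0,1)$. Put

$$S_d=\lfloor\theta d+U\rfloor,\qquad T_d=Kd+S_d,\qquad\nu_d=\frac\varepsilon5\big((\theta-\varepsilon)d-5\big)_++\frac1L.$$

For $T_d<j\le T_{d+1}$ with $d<k$, use the Student forecast of order $d$ with $\nu=\nu_d$. For $T_k<j\le n$, use the normal forecast of order $k$. The product of these forecasts is a density $q_{\theta,U}$ for $Y_1^n$.

Average it over $(\theta,U)$, and extend it to infinite sequences by independent standard normal coordinates. Then mix over $(\kappa,n,k,L,\varepsilon,i)$ with weights proportional to $\{nkL(1+|i|)/\varepsilon\}^{-2}$. The successive conditional densities of this mixture define the forecaster $\tilde q$. It depends neither on the process nor on a horizon.

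**Lemma 3.** *Fix $\kappa$, $\varepsilon$ and $0<\beta<1/(K+2\varepsilon)$. Almost surely, for all large $n$ there is a $k\in[\beta n-\sqrt n,\beta n]$ such that*

$$-2\ln\tilde q(Y_1^n)\le n\ln(2\pi\bar s_k)+n+(K+3\varepsilon)W+Ck\ln\frac n{\varepsilon k}+o(n),$$

*where $W=\sum_{d<k}\ln(\bar s_d/\bar s_k)$.*

*Proof.* Put $\xi_d=S_{d+1}-S_d\in\{0,1\}$ and

$$f_d(s)=\sum_{d+s<N\le n}x(d,N).$$

Let $\phi_j$ be the value of $\phi$ at step $j$. First we show that

$$\sum_{j=1}^n\ln\phi_j\le\sum_{l<k}\sum_{i=1}^Kf_l(S_l+i).\tag{16}$$

The integers $a_d=d+S_d$ are strictly increasing. Order $d<k$ uses the rows $a_d<N<a_{d+1}+K$, and order $k$ uses rows $N>a_k$. On the left of (16), $x(l,N)$ occurs once for each order $d>l$ that uses row $N$. Such orders have $a_l<a_d<N$. All but the smallest of them also have $a_d>N-K$. Their number is thus at most $\min\{K,(N-a_l-1)_+\}$, which is the coefficient of $x(l,N)$ on the right. This proves (16).

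Sum (14) and (15), using $\ln R(d,d+s)=\ln R(d,n)-f_d(s)$ and (16). We obtain

$$\begin{aligned}-2\ln q_{\theta,U}\le{}&\sum_{d<k}(K+\xi_d)\ln\frac{R(d,n)}{c_{\nu_d}^2}+(n-T_k)\ln(2\pi v)+\frac{R(k,n)}v\\&+\sum_{d<k}\Big[\nu_d\{f_d(S_d)-f_d(S_d+K+1)\}-\xi_df_d(S_d+K+1)\Big].\end{aligned}\tag{17}$$

Next we show that the $d$-th square bracket has mean at most $f_d(0)/L$ over $(\theta,U)$. The summand $1/L$ of $\nu_d$ contributes at most this much. For the rest, it suffices to treat $d\ge1$ and the functions $f(s)=\mathbf 1\{s\le r\}$, since $f_d$ is a nonnegative combination of them. Put $y=r-K-1$. The difference in braces vanishes unless $y<\theta d<y+5$. This event has probability at most $5/(\varepsilon d)$, and it is empty if $y\ge2\varepsilon d$. On it, $\nu_d-1/L\le\frac\varepsilon5(y-\varepsilon d)_+$. So the positive term has mean at most $\varepsilon\mathbf P\{\theta d\le y\}$. Since $\mathbf P\{\xi_d=1\mid\theta\}=\theta\ge\varepsilon$, the subtracted term has mean

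$$\mathbf P\{\xi_d=1,\,S_d\le y\}\ge\varepsilon\mathbf P\{\theta d\le y\},$$

as required.

To bound the constants $c_{\nu_d}$, note that $V=(\theta-\varepsilon)/\varepsilon$ is uniform on $[0,1]$. If $V\varepsilon d\ge10$, then $\nu_d\ge\varepsilon^2Vd/10$, and so $c_{\nu_d}^2\ge c\varepsilon^4V^2d$. The opposite event has probability at most $20/(\varepsilon(d+1))$, and always $c_{\nu_d}\ge c/L$. Hence

$$\sum_{d<k}\mathbf E_\theta\Big\{\ln_+\frac n{c_{\nu_d}^2}\Big\}\le Ck\ln\frac n{\varepsilon k}+\frac C\varepsilon\ln^2(nL).\tag{18}$$

So far the data were arbitrary. Now apply Gram–Schmidt orthonormalization in $L_2(\mathbf P)$ to each row of the array. This gives variables $\eta(N,d)$ that are independent standard normal for fixed $N$. By stationarity the regression coefficients do not depend on $N$. The residual variances are at most $\bar s_d$, by (6).

Put $V_d=\frac1n\sum_{N\le n}\eta(N,d)^2$. By convexity, the moment generating function of $\sum_{d\in I}V_d$ is at most that of a chi-square variable with $|I|$ degrees of freedom. Apply Chernoff's bound and the Borel–Cantelli lemma to $I=[0,\beta n]$ and to $I=[\beta n-\sqrt n,\beta n]$. Almost surely, for all large $n$, the second interval contains a $k$ with

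$$V_k\le1+o(1),\qquad\sum_{d\le k}V_d\le2k.$$

The regression filters have at most $2d$ zeros, all in the closed unit disc when the filter is written as a monic polynomial. (For $\kappa=2$, the orthogonal polynomials in $u$ have their zeros in $[-2,2]$.) Their coefficients thus satisfy $1+\|c\|^2\le16^n$. Choose $L=\lceil6n+2|\ln\bar s_k|\rceil$, and $v$ with $0\le\ln(v/\bar s_k)\le1/n$. Then $16^n\rho\le\bar s_k$. Consequently, for $d\le k$ and large $n$,

$$R(d,n)\le\bar s_d(nV_d+1),\qquad f_d(0)\le\ln\frac{R(d,n)}\rho\le L.$$

Insert these bounds in (17), average over $(\theta,U)$, and use (18), $\mathbf E\xi_d\le2\varepsilon$ and Jensen's inequality. The weight of the selected component costs $O(\ln L)$. The result is

$$-2\ln\tilde q(Y_1^n)\le n\ln(2\pi\bar s_k)+n+(K+2\varepsilon)W+Ck\ln\frac n{\varepsilon k}+o(n)+O(\ln^2L).$$

Since $W\ge\ln(\bar s_0/\bar s_k)$, we have $L=O(n+W)$. So the last term is $o(n+W)$, and the lemma follows. □

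**Theorem 3.** *For every stationary, ergodic Gaussian process and every $0<\varepsilon\le1/4$, almost surely for all large $n$,*

$$\frac1n\ln\frac{p(Y_1^n)}{\tilde q(Y_1^n)}\le\min\Big\{(1+\varepsilon)D_n+C\ln\frac1\varepsilon,\ \ \frac C\varepsilon D_n+C\varepsilon\ln\frac1\varepsilon\Big\}.$$

*Proof.* Apply Lemma 3 with $\kappa=2$, with $1/\varepsilon$ an integer, and with $\beta=1/(3+3\varepsilon)$. Here $W=\sum_{j<2k}(\lfloor j/2\rfloor+1)\lambda_j$. By (3) and (5),

$$2\ln\frac{p(Y_1^n)}{\tilde q(Y_1^n)}\le\sum_{j<2k}\Big\{(3+3\varepsilon)\Big(\frac j2+1\Big)-j\Big\}\lambda_j+\sum_{2k\le j<n}(n-j)\lambda_j+Cn\ln\frac1\varepsilon.$$

In the first sum $j\le2n/3$, and the coefficient is at most $(1+4\varepsilon)j/2$ except for finitely many $j$. In the second sum $j\ge2n/(3+4\varepsilon)$ for large $n$, so $n-j\le(1+4\varepsilon)j/2$. By (5), the two sums together are at most $2(1+4\varepsilon)nD_n+O(1)$. Renaming $\varepsilon$ gives the first bound.

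For the second bound, apply Lemma 3 with $\kappa=1$, with its parameter $\varepsilon$ set to $1/2$, and with $\beta$ equal to the $\varepsilon$ of the theorem. Now $W=\sum_{j\le k}j\lambda_j$, and

$$2\ln\frac{p(Y_1^n)}{\tilde q(Y_1^n)}\le\frac52\sum_{j\le k}j\lambda_j+\sum_{k<j<n}(n-j)\lambda_j+Cn\varepsilon\ln\frac1\varepsilon.$$

Each coefficient is at most $(C/\varepsilon)\min\{j/2,n-j\}$. □

*Remark 2.* If $\sigma_n/\sigma_{2n}$ is bounded, as in Rosenblatt's examples with power rates, then $D_n$ is bounded by (5), and so is the loss per observation. If $D_n\to\infty$, the loss is at most $(1+o(1))D_n$, which matches Theorem 2.

**Corollary 2.** *If $\sigma_{2n}/\sigma_n\to1$, then*

$$\frac1n\sum_{t=1}^n\int|\tilde q_t(y)-p_t(y)|\,dy\to0\quad\text{a.s.},$$

*and the medians $g_t$ of $\tilde q_t$ satisfy (1).*

*Proof.* The condition means that $\sum_{n<j\le2n}\lambda_j\to0$. Summation over dyadic blocks in (5) gives $D_n\to0$. By Theorem 3, $\ln(p(Y_1^n)/\tilde q(Y_1^n))\le o(n)$ a.s.

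Put $a_t=\int\sqrt{p_t\tilde q_t}$. The nonnegative martingale $\sqrt{\tilde q(Y_1^n)/p(Y_1^n)}\big/\prod_{t\le n}a_t$ is a.s. bounded. Therefore $\sum_{t\le n}\ln(1/a_t)=o(n)$. The first assertion follows from $(\int|\tilde q_t-p_t|)^2\le8\ln(1/a_t)$. Comparing the two distribution functions at the median $g_t$ gives

$$\min\{1,|g_t-\hat Y_t|/\sigma_{t-1}\}\le\tfrac32\int|\tilde q_t-p_t|.\qquad\square$$

Finally, we show that the condition of Corollary 2 cannot be relaxed by any fixed amount.

**Theorem 4.** *For every $b>0$ and every predictor $g$, there is a stationary, ergodic Gaussian process with $\sigma_n\le(1+b)\sigma_{2n}$ for all $n$, for which the convergence in (1) fails with probability at least $1/2$.*

*Proof.* Fix a small $a>0$. Suppose that $r(0)=1$ and $\alpha(1),\dots,\alpha(N)$ are given, with $N$ large. Let $\mathbf P_0$ be the law with all later partial autocorrelations zero. For $\tau\in\{-1,1\}^N$, obtain $\mathbf P_\tau$ from it by setting $\alpha(N+l)=a\tau_l/\sqrt N$ for $1\le l\le N$. Denote the best prediction under $\mathbf P_\tau$ by $\hat Y_t^\tau$. We use a Fano type argument to find a $\tau$ for which $g$ fails on $(2N,3N]$.

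On the unit circle put $F_l=\Psi_{N+l}/\Psi_N$ and $B=z^N\overline{\Psi_N}/\Psi_N$. By (4),

$$F_l=F_{l-1}-aN^{-1/2}\tau_lz^lB\,\overline{F_{l-1}},\qquad F_0=1,\quad|B|=1.$$

For uniformly random signs and fixed $z$ this is a martingale, with $\mathbf E|F_l-1|^2\le2a^2$ and $\mathbf E|F_l|^4\le(1+7a^2/N)^l$. Orthogonality of the increments and Burkholder's inequality give

$$\mathbf E\Big|F_N-1+aN^{-1/2}B\sum_l\tau_lz^l\Big|^2\le2a^4,\qquad\mathbf E|F_N-1|^4\le Ca^4.$$

For at least half of the sign vectors, the averages over the circle of both integrands are at most $Ca^4$. From these, select greedily a set $\mathcal T$ of at least $e^{N/8}/2$ vectors with pairwise Hamming distances at least $N/4$. For distinct $\tau,\tau'\in\mathcal T$ and small $a$, the norms with respect to normalized arc length satisfy

$$\|F_N^\tau-F_N^{\tau'}\|_2\ge a/2,\qquad\|F_N^\tau-F_N^{\tau'}\|_4\le Ca.$$

Under $\mathbf P_0$, the sequence $X_t=(\hat Y_t^\tau-\hat Y_t^{\tau'})/(a\sigma_N)$, $t>2N$, is stationary Gaussian with spectral density $|F_N^\tau-F_N^{\tau'}|^2/a^2$. Let $I\subset(2N,3N]$ have at least $N/2$ elements. The covariance matrix $\Sigma$ of $(X_t)_{t\in I}$ satisfies $\operatorname{tr}\Sigma\ge N/8$ and $\operatorname{tr}\Sigma^2\le CN$. For $s>0$,

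$$\mathbf E_0\{e^{-s\sum_IX_t^2}\}\le e^{-s\operatorname{tr}\Sigma+s^2\operatorname{tr}\Sigma^2},$$

and hence $\mathbf P_0\{\max_I|X_t|\le1/4\}\le e^{-cN}$.

Let $G_\tau$ be the event that $|g_t-\hat Y_t^\tau|\le a\sigma_N/8$ for all but $\eta N$ times $t\in(2N,3N]$. If the absolute constant $\eta$ is small, a union bound over the exceptional sets gives $\mathbf P_0\{G_\tau\cap G_{\tau'}\}\le e^{-cN}$. By the Cauchy–Schwarz inequality,

$$\Big(\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\mathbf P_0\{G_\tau\}\Big)^2\le\frac1{|\mathcal T|}+e^{-cN}.$$

So some $\tau$ has $\mathbf P_0\{G_\tau\}\le e^{-cN}$, with $c$ independent of $a$.

The log-density of $Y_1^{3N}$ under $\mathbf P_0$ involves only products with lag at most $N$. It therefore has the same mean under both laws. The divergence of $\mathbf P_\tau$ from $\mathbf P_0$ on $Y_1^{3N}$ is then the difference of the entropies, which is at most $2a^2N$ by (4). The data processing inequality gives

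$$\mathbf P_\tau\{G_\tau\}\le\frac{2a^2N+\ln2}{cN}\le\frac12$$

for small $a$ and large $N$. Outside $G_\tau$, the average in (1) at $n=3N$ is at least $\eta a/24$.

Repeat this step for $N_1,N_2,\dots$, with $N_{i+1}\ge4N_i$ and with zero partial autocorrelations between the blocks. Later steps do not change the law of $Y_1^{3N_i}$. By Fatou's lemma, the average in (1) is at least $\eta a/24$ infinitely often with probability at least $1/2$. An interval $(n,2n]$ meets at most one block, so $\sigma_n/\sigma_{2n}\le e^{a^2}\le1+b$.

After step $i$ the process is autoregressive, and its covariances tend to zero. Choose $N_{i+1}$ so large that $N_{i+1}^{-1}\sum_{t=1}^{N_{i+1}}r(t)^2\le1/i$. These covariances are not changed later. By Wiener's lemma the final spectral measure has no atoms, so the process is ergodic. □

## References

1. Babayan, N.M., Ginovyan, M.S.: Asymptotic behavior of the prediction error for stationary sequences. arXiv:2210.06603 (2022)
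2. Biau, G., Bleakley, K., Györfi, L., Ottucsák, G.: Nonparametric sequential prediction of time series. J. Nonparametric Statistics **22**, 297–317 (2010)
3. Borichev, A., Kononova, A., Sodin, M.: Notes on the Szegő minimum problem, I and II. arXiv:1902.00874, arXiv:1902.00872 (2019)
4. Dębowski, Ł.: Universal densities exist for every finite reference measure. IEEE Trans. Inform. Theory **69**, 5277–5288 (2023)
5. Delsarte, P., Genin, Y.: The split Levinson algorithm. IEEE Trans. Acoust. Speech Signal Process. **34**, 470–478 (1986)
6. Györfi, L., Lugosi, G.: Strategies for sequential prediction of stationary time series. In: Dror, M., L'Ecuyer, P., Szidarovszky, F. (eds.) Modelling Uncertainty, pp. 225–248. Kluwer, Boston (2001)
7. Györfi, L., Sancetta, A.: An open problem on strongly consistent learning of the best prediction for Gaussian processes. In: Topics in Nonparametric Statistics. Springer, New York (2014)
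8. Hildebrand, F.B.: Introduction to Numerical Analysis. McGraw-Hill, New York (1956)
9. Lai, T.L., Wei, C.Z.: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics **10**, 154–166 (1982)
10. Lee, D.T.L., Morf, M., Friedlander, B.: Recursive least squares ladder estimation algorithms. IEEE Trans. Acoust. Speech Signal Process. **29**, 627–641 (1981)
11. Maruyama, G.: The harmonic analysis of stationary stochastic processes. Mem. Fac. Sci. Kyusyu Univ. **A4**, 45–106 (1949)
12. Rissanen, J.: Universal coding, information, prediction, and estimation. IEEE Trans. Inform. Theory **30**, 629–636 (1984)
13. Rissanen, J., Roos, T., Myllymäki, P.: Model selection by sequentially normalized least squares. J. Multivariate Analysis **101**, 839–849 (2010)
14. Rosenblatt, M.: Some purely deterministic processes. J. Math. Mech. **6**, 801–810 (1957)
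15. Ryabko, B.: Compression-based methods for nonparametric prediction and estimation of some characteristics of time series. IEEE Trans. Inform. Theory **55**, 4309–4315 (2009)
16. Schäfer, D.: Strongly consistent online forecasting of centered Gaussian processes. IEEE Trans. Inform. Theory **48**, 791–799 (2002)
17. Simon, B.: Orthogonal Polynomials on the Unit Circle, Part 1. American Mathematical Society, Providence (2005)
18. Stahl, H., Totik, V.: General Orthogonal Polynomials. Cambridge University Press, Cambridge (1992)
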